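\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Indc}{\mathcal{I}}

\title{A Short Proof of the Threshold Theorem for Controlled Information Fusion with Binary Social Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Myopic Bayesian sensors take turns observing a fixed binary state through a binary channel, and a fusion center can pay them to disclose what they observe. At which beliefs is the payment worthwhile? Bhatt and Krishnamurthy showed that, for a TP2 channel, supermodular rewards and normalized incentives, the discounted cost is minimized by a threshold policy. The center pays nothing below an interior belief, and from that belief upward it pays the smallest amount that elicits the observation.

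This paper gives a short, self-contained proof of their theorem, with the convention that an indifferent sensor reports its observation. When costs are computed under one of the two states, the cost of every rule for buying observations decreases in the prior odds, with slope between two negative constants. This one estimate replaces value iteration and stochastic dominance. It also leads to a scalar equation for the threshold.
\end{abstract}

\section{Introduction}

A social sensor combines a private observation with the decisions of its predecessors and then announces a decision of its own. In the binary model of \cite{BHW92,Ban92}, the announcement is of one of two kinds:
\begin{itemize}
\item[i.)] It equals the observation, and everyone learns from it.
\item[ii.)] It ignores the observation, and the public belief stays where it was.
\end{itemize}

\subsection*{Information Fusion with Paid Sensors}

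Bhatt and Krishnamurthy \cite{BK21} introduced a fusion center that offers each sensor an incentive and benefits from announcements of the first kind. Their main result \cite[Theorem~1]{BK21} is that a threshold policy is optimal. They simplify Bellman's equation using results on the social learning filter. They then propagate monotonicity through value iteration by stochastic dominance, and finally locate a zero crossing.

Stochastic dominance is needed because a change in the prior alters both the future beliefs and their probabilities. We remove the second effect by taking expectations under state~$1$. This multiplies the cost at odds $z$ by $1+z$. An increasing weight could destroy the monotonicity of a decreasing cost that changes sign. Here it does not, because the weighted cost is
\[
\kappa\,\frac{1+z}{1+Lz}-b\,(1+z),\qquad \kappa,b>0,\quad L\geq1 .
\]
The proof rests on differentiating this expression.

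\subsection*{Related Literature}

The model, the theorem and the description of a sensor's response to an incentive are from \cite{BK21}. A version with more restrictive rewards appeared in \cite{BK18}, and \cite{JK25} carries the result over to language model agents. The argument in \cite{BK21} follows the usual route to structural results for partially observed control \cite{Lov87,Kri16}. We know of no simpler earlier proof.

The general tools used below are established ones. The change of measure with weight $1+z$ is used for continuous-time stopping problems by Ekstr\"om and Wang \cite{EW22}, who attribute it to Klein \cite{Kle09}. Comparing immediate stopping with the best rule that continues at least once is classical in bandit theory \cite{Git79}. Christensen and Irle \cite{CI17} develop the approach of proving by elementary comparisons that a stopping set is one-sided and then finding its boundary through ladder times; see also \cite{DLT72}. Our last step is the standard telescoping verification argument. The contribution here is the observation that the weighted cost has a uniformly negative, bounded slope, which reduces the theorem to these elementary steps. No result from the cited papers is assumed.

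\subsection*{Main Results and Organization}

Sec.~\ref{sec:model} sets out the model. The paper then has two results.

(1.) \textbf{Short Proof of Threshold Optimality}: Sec.~\ref{sec:main} states the theorem of \cite{BK21} under its two listed assumptions and the endpoint condition used in its proof. We obtain optimality at every prior, among all policies based on the public history.

(2.) \textbf{Equation for the Threshold}: Under the same assumptions, Sec.~\ref{sec:eq} identifies the threshold as the only root of a function that involves no optimization.

The proofs are in Appendices~\ref{app:pre} and~\ref{app:proofs}. Appendix~\ref{app:conv} compares our conventions with those of \cite{BK21}.

\section{Social Learning Model and Control Objective}\label{sec:model}

\subsection{Sensors and Incentives}

The state $x\in\{1,2\}$ is drawn once from a prior $\pi_0$. Given $x$, the observations $y_1,y_2,\ldots\in\{1,2\}$ are independent, with $\Prb(y_k=y\mid x)=B_{xy}$. A sensor that faces the public belief $\pi$ and observes $y$ forms the private belief
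\begin{equation}\label{eq:eta}
\eta_y(i)=\frac{B_{iy}\pi(i)}{B_{1y}\pi(1)+B_{2y}\pi(2)},\qquad i=1,2 .
\end{equation}
The entries of $B$ are positive, so that \eqref{eq:eta} is defined at every belief. We write $e_i$ for the point mass at state $i$.

\textbf{Sensor Decisions:} When the incentive is $p\in[0,1]$, action $a\in\{1,2\}$ earns the reward
\[
r(x,a)=\delta_a p+\Gamma_{xa},\qquad \delta_2>\delta_1 .
\]
The sensor maximizes its expected reward under $\eta_y$, and chooses $a=y$ if it is indifferent. We call $p$ \emph{revealing} at $\pi$ if the sensor chooses $a=y$ for both values of $y$.

\textbf{Public Belief:} Incentives and actions are public. The belief $\pi_k$ is the conditional law of $x$ given those of the first $k$ sensors.

\subsection{Fusion Center Objective}

The center values a disclosed observation at $\phi_s\in(0,1)$, so its stage cost is
\[
c(\pi,p)=p-\phi_s\,\Indc(p\text{ is revealing at }\pi).
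\]
A policy $\mu$ selects $p_{k+1}$ from the public history up to time $k$, possibly at random. For a discount factor $\rho\in[0,1)$, its cost is
\[
J_\mu(\pi_0)=\E_\mu\sum_{k=0}^\infty\rho^k c(\pi_k,p_{k+1}).
\]
A policy is \emph{optimal} if it minimizes $J_\mu(\pi_0)$ for every $\pi_0$.

\section{Structure of the Optimal Policy}

\subsection{Threshold Theorem}\label{sec:main}

\textbf{Incentive Function:} Under a belief $\eta$, the expected reward of action $2$ minus that of action $1$ is $(\delta_2-\delta_1)(p-\Delta(\eta))$, where
\begin{equation}\label{eq:Delta}
\Delta(\eta)=\sum_{i=1}^2\eta(i)\,\frac{\Gamma_{i1}-\Gamma_{i2}}{\delta_2-\delta_1}.
\end{equation}

\textbf{Model Assumptions:}
\begin{itemize}
\item[(A1)] $B$ is TP2, that is, $\det B\geq0$.
\item[(A2)] $r(1,1)>r(2,1)$ and $r(2,2)>r(1,2)$.
\item[(A3)] $0\leq\Delta(e_2)<\phi_s<\Delta(e_1)\leq1$.
\end{itemize}
(A1) and (A2) are the assumptions listed in \cite{BK21}. (A3) is assumed in the proof given there, and follows from that paper's normalization $\Delta(e_1)=1$, $\Delta(e_2)=0$. Its strict inequalities are necessary for an interior threshold (Appendix~\ref{app:conv}).

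\begin{theorem}[Bhatt and Krishnamurthy]\label{thm:main}
Under (A1)--(A3), there is $\pi_s^*(2)\in(0,1)$ such that the stationary policy
\begin{equation}\label{eq:policy}
\mu^*(\pi)=
\begin{cases}
0 & \text{if }\pi(2)\in[0,\pi_s^*(2)),\\
\Delta(\eta_2) & \text{if }\pi(2)\in[\pi_s^*(2),1]
\end{cases}
\end{equation}
is optimal.
\end{theorem}

\subsubsection*{Discussion}
The proof in Appendix~\ref{app:proofs} has two steps. The first bounds the slope of the weighted cost of a fixed rule for buying observations. The bounds do not depend on the rule, so they also hold for the infimum over rules. The zero of that infimum is the threshold. The second step checks by a telescoping sum that no policy does better than \eqref{eq:policy}.

The proof needs no stochastic orders, no induction on the horizon, and no existence or convergence theorem from dynamic programming. The slope bounds give strict monotonicity and continuity together. The zero-crossing argument in \cite{BK21} also requires continuity, which is left implicit there.

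\subsection{Location of the Threshold}\label{sec:eq}

For $\pi\neq e_2$, let $z=\pi(2)/\pi(1)$ be its odds. Define the weighted cost and the likelihood ratios by
\begin{gather*}
G(z)=(1+z)\big(\Delta(\eta_2)-\phi_s\big),\\
L_y=B_{2y}/B_{1y},\qquad \Lambda_k=L_{y_1}\cdots L_{y_k},\qquad\Lambda_0=1 .
\end{gather*}
Let $\mathcal T$ be the set of stopping times $\tau$ with values in $\{1,2,\ldots,\infty\}$; thus $\{\tau>k\}$ is determined by $y_1,\ldots,y_k$. Writing $\E_1$ for expectation given $x=1$, set
\begin{equation}\label{eq:C}
C_\tau(z)=\E_1\sum_{0\leq k<\tau}\rho^k\,G(z\Lambda_k),\qquad\tau\in\mathcal T .
\end{equation}

\begin{corollary}\label{cor:eq}
Under (A1)--(A3), the threshold in Theorem~\ref{thm:main} is unique. Its odds are the only solution $z>0$ of
\[
C_\nu(z)=0,\qquad \nu=\inf\{k\geq1:\Lambda_k<1\}.
\]
The threshold is strictly decreasing in $\phi_s\in(\Delta(e_2),\Delta(e_1))$.
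\end{corollary}

\subsubsection*{Discussion}
One may read $C_\tau(z)/(1+z)$ as the cost of buying $\tau$ observations at the lowest revealing incentive and paying nothing afterward. At the threshold, the center breaks even by buying until the belief first falls below its initial value. The dependence on $\phi_s$ was observed numerically in \cite{BK21}.

\section{Conclusion}

For a fixed binary state and binary observations, the threshold theorem of \cite{BK21} follows from a derivative bound on the weighted stage cost and a direct verification. The same argument determines the threshold. It relies on the belief being a single number that is updated by multiplication, and does not address larger or changing states.

\appendices

\section{Preliminaries}\label{app:pre}

Put $\kappa=\Delta(e_1)-\Delta(e_2)>0$ and $b=\phi_s-\Delta(e_2)>0$. Since $\det B=B_{22}-B_{12}=B_{11}-B_{21}$, (A1) says that $L_1\leq1\leq L_2$.

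Let the public belief have odds $z\in[0,\infty)$. By \eqref{eq:eta}, $\eta_y$ has odds $L_yz$. The next observation equals $y$ with probability
\begin{equation}\label{eq:sigma}
\sigma(z,y)=\frac{B_{1y}+B_{2y}z}{1+z}=B_{1y}\,\frac{1+L_yz}{1+z},
\end{equation}
and \eqref{eq:Delta} becomes
\begin{equation}\label{eq:price}
\Delta(\eta_y)=\Delta(e_2)+\frac{\kappa}{1+L_yz}.
\end{equation}
Hence $0<\Delta(\eta_2)\leq\Delta(\eta_1)\leq1$. The sensor compares $p$ with $\Delta(\eta_y)$, so there are two cases.
\begin{itemize}
\item If $\Delta(\eta_2)\leq p\leq\Delta(\eta_1)$, then $p$ is revealing. The odds move to $L_yz$ with probability $\sigma(z,y)$.
\item Otherwise, and in particular if $p=0$, both observations lead to the same action. The odds stay at $z$.
\end{itemize}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\pi_0=e_2$, the belief never moves, and the incentive $\Delta(e_2)$ attains the least possible stage cost, $-b$. From any other prior the odds remain finite, and we use them to label beliefs.

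\emph{Step 1: The threshold.} By \eqref{eq:price},
\[
G(z)=\kappa\,\frac{1+z}{1+L_2z}-b\,(1+z).
\]
Thus $G(0)=\Delta(e_1)-\phi_s>0$ and
\[
-G'(z)=b+\frac{\kappa(L_2-1)}{(1+L_2z)^2}\in[b,K],
\]
where $K=b+\kappa(L_2-1)$. Since $|G(z)|\leq1+z$ and $\E_1\Lambda_k=1$, the sum \eqref{eq:C} converges absolutely, with $|C_\tau(z)|\leq(1+z)/(1-\rho)$.

For $h>0$, the difference $G(z\Lambda_k)-G((z+h)\Lambda_k)$ lies between $bh\Lambda_k$ and $Kh\Lambda_k$. Keep only the term $k=0$ for a lower bound, and sum over all $k\geq0$ for an upper bound. This gives
\begin{equation}\label{eq:slope}
bh\leq C_\tau(z)-C_\tau(z+h)\leq\frac{Kh}{1-\rho}.
\end{equation}
Also $C_\tau(0)\geq G(0)$. These bounds are uniform in $\tau$, so they hold for
\[
F(z)=\inf_{\tau\in\mathcal T}C_\tau(z).
\]
Therefore $F$ is continuous and decreases strictly from a positive value to $-\infty$. Let $z^*\in(0,\infty)$ be its zero, and set $\pi_s^*(2)=z^*/(1+z^*)\in(0,1)$.

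\emph{Step 2: Optimality.} Choosing $\tau\in\mathcal T$ amounts to choosing, separately for each value of $y_1$, either to stop at time $1$ or to apply a rule in $\mathcal T$ to $y_2,y_3,\ldots$\,. Hence
\begin{equation}\label{eq:rec}
F(z)=G(z)+\rho\sum_yB_{1y}\min\{0,F(L_yz)\}.
\end{equation}
Define the bounded function $V(z)=\min\{0,F(z)\}/(1+z)$. Dividing \eqref{eq:rec} by $1+z$ and using \eqref{eq:sigma} gives
\[
\frac{F(z)}{1+z}=\Delta(\eta_2)-\phi_s+\rho\sum_y\sigma(z,y)V(L_yz).
\]
Let $Q(z,p)$ be the stage cost plus $\rho$ times the expected value of $V$ at the next belief. By the two cases in Appendix~\ref{app:pre},
\[
Q(z,p)=
\begin{cases}
p-\Delta(\eta_2)+\dfrac{F(z)}{1+z} & \text{if $p$ is revealing},\\[2mm]
p+\rho V(z) & \text{otherwise}.
\end{cases}
\]
In both cases $Q(z,p)\geq V(z)$: in the first because $p\geq\Delta(\eta_2)$, and in the second because $p\geq0\geq V(z)$.

Policy \eqref{eq:policy} attains equality. For $z\geq z^*$ it offers $\Delta(\eta_2)$, and $F(z)\leq0$. For $z<z^*$ it offers $0$, and $V(z)=0$.

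Now take any policy $\mu$, and let $z_k$ be the odds of $\pi_k$. Since $V$ is bounded, telescoping yields
\begin{equation}\label{eq:tel}
J_\mu(\pi_0)-V(z_0)=\sum_{k=0}^\infty\rho^k\,\E_\mu\big[Q(z_k,p_{k+1})-V(z_k)\big].
\end{equation}
Every term is nonnegative, and all terms vanish for $\mu=\mu^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eq}]
We have $Q(z,\Delta(\eta_2))>V(z)$ for $z<z^*$, and $Q(z,0)>V(z)$ for $z>z^*$. By \eqref{eq:tel}, no other threshold is optimal.

Next, $F(z^*\Lambda_k)\leq0$ exactly when $\Lambda_k\geq1$. Applying \eqref{eq:rec} $n\geq1$ times, starting at $z^*$, therefore gives
\[
0=C_{\min(\nu,n)}(z^*)+\rho^n\,\E_1\big[\Indc(\nu>n)F(z^*\Lambda_n)\big].
\]
The last term is at most $\rho^n(1+z^*)/(1-\rho)$ in absolute value. Letting $n\to\infty$ shows that $C_\nu(z^*)=0$, and \eqref{eq:slope} excludes a second root.

Finally, raising $\phi_s$ leaves $\nu$ unchanged and strictly lowers $G$ everywhere. It therefore strictly lowers $C_\nu$ and its root.
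\end{proof}

\section{Discussion of Conventions and Rewards}\label{app:conv}

The proofs do not depend on this appendix.

\emph{a.) Cost and ties.} Our stage cost is the one in the $Q$ function of \cite{BK21}: the benefit $\phi_s$ is credited when the sensor's decision rule is $a=y$. The reduced Bellman equation in that paper treats $\Delta(\eta_2)$ as revealing at every belief, including $e_1$ and $e_2$. Our tie rule makes this exact. Uniform random tie-breaking is also mentioned in \cite{BK21}, but is not used in the proof of the threshold theorem. Under it, $\Delta(\eta_2)$ would not be revealing.

One may instead break all ties toward action $2$, as the belief regions of \cite{BK21} do. The revealing incentives then form the interval $[\Delta(\eta_2),\Delta(\eta_1))$. If $\det B>0$, this interval is nonempty for $0<z<\infty$, and our proof applies unchanged to every prior other than $e_2$. At $e_2$ the optimal incentive is $0$, which agrees with \eqref{eq:policy} under the normalization $\Delta(e_2)=0$. If $\det B=0$, this tie rule leaves no revealing incentive, and the statement itself fails.

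\emph{b.) Endpoint condition.} Assume (A1), (A2) and $0\leq\Delta\leq1$. If $\phi_s\geq\Delta(e_1)$, always offering $\Delta(\eta_2)$ has negative cost at every interior prior, while \eqref{eq:policy} has cost $0$ below its threshold. If $\phi_s\leq\Delta(e_2)$, each revealing offer at an interior belief has positive cost, while never paying costs $0$. In neither case is an interior threshold optimal.

\emph{c.) Zero entries.} Under (A1), there are two cases apart from an observation that never occurs. If $B_{21}$ is the only zero entry, set $\eta_1=e_2$ at $\pi=e_2$; the proof applies with $L_1=0$. If $B_{12}=0<B_{22}$, set $\eta_2=e_2$ at every belief. Always offering $\Delta(e_2)$ then minimizes every stage cost. Under the normalization $\Delta(e_2)=0$, this is \eqref{eq:policy} with any threshold.

\emph{d.) Rewards.} Since $\Gamma_{xa}$ is general, the proof covers both the choice $\Gamma_{xa}=-\alpha_a\Indc(a\neq x)-\gamma_a$ of \cite{BK21} and its resolution dependent variant, subject to (A1)--(A3). If $\Gamma$ also depends on the realized observation $y$, then \eqref{eq:Delta} defines two functions $\Delta^y$. The proof applies with $\Delta^2$ in place of $\Delta$ in \eqref{eq:policy} and in $G$, provided that $\Delta^2$ satisfies (A3) and $\Delta^2(\eta_2)\leq\Delta^1(\eta_1)$ at every belief.

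\end{document}
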